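# The Query Complexity of Trace and Diagonal Estimation for Positive Semidefinite Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant number of matrix-vector products suffices to estimate the trace of a positive semidefinite (PSD) matrix to constant relative error. Verma, Pratap and Kang extended the underlying estimator to tensors. They asked for tighter upper bounds, for lower bounds, and for methods that exploit structure. We answer these questions for PSD tensors of order four and mode size $d$. Estimating the trace to constant relative error takes $\tilde\Theta(d^{1/5})$ tensor-vector queries, so no algorithm has a dimension-free guarantee. Estimating every diagonal entry to within $\epsilon$ times the trace takes $\tilde\Theta((d/\epsilon^2)^{1/5})$ queries for $d^{-1/8}\le\epsilon\le 1/4$. The lower bounds hold for adaptive algorithms with exact real answers, even when the input is a sum of fourth powers. For even orders $N\ge6$, trace estimation needs $\tilde\Omega(d^{1-6/(N+4)})$ queries.

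## 1. Introduction

Many matrices are available only through their action on vectors. Hutchinson [2] showed how to estimate the trace of such a matrix, and Bekas, Kokiopoulou and Saad [3] did the same for its diagonal. The central guarantee of the subject is that positivity makes the cost of trace estimation independent of the dimension.

**Theorem 1 ([4, 5]).** *Let $A$ be a PSD matrix. The mean of $O(\epsilon^{-2}\log(1/\delta))$ values $g^TAg$, with independent Rademacher vectors $g$, lies in $(1\pm\epsilon)\operatorname{tr}A$ with probability at least $1-\delta$.*

Tensors, such as higher derivatives of a simulation [8], can be implicit in the same way. For a tensor $\mathcal A$ of order $N$ and mode size $d$, a *query* returns the vector
$$\mathcal A(x_1,\dots,x_{N-1}):=\mathcal A\,\bar\times_1x_1\,\bar\times_2\cdots\bar\times_{N-1}x_{N-1}\in\mathbb R^d .$$
The trace is $\operatorname{tr}\mathcal A=\sum_i a_{i,\dots,i}$, and $d$ queries compute it exactly.

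Verma, Pratap and Kang [1] gave unbiased trace and diagonal estimators in this model. Their relative-error bound for the trace scales with $\|\mathcal A\|_F^2/(\operatorname{tr}\mathcal A)^2$. This ratio is at most $1$ for a PSD matrix, but it is $d^2$ for the all-ones tensor of order four. Their work therefore leaves open whether Theorem 1 has a tensor analogue, and even whether positivity allows fewer than $d$ queries.

Call a symmetric tensor of even order *PSD* if its square unfolding is a PSD matrix. This class contains the *moment tensors* $\sum_r v_r^{\otimes N}$. Our contributions are as follows.

• **Contribution 1: the diagonal.**

**Theorem 2.** *Let $\mathcal A$ be PSD of order four and $0<\epsilon<1$. With $\tilde O((d/\epsilon^2)^{1/5}+\epsilon^{-2})$ queries and probability $0.99$, one can compute exactly a set of diagonal entries that includes all those exceeding $\epsilon\operatorname{tr}\mathcal A$. This estimates every diagonal entry to within $\epsilon\operatorname{tr}\mathcal A$.*

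*Conversely, for $d^{-1/8}\le\epsilon\le1/4$, any algorithm that achieves this error with probability $2/3$ on all moment tensors needs $\tilde\Omega((d/\epsilon^2)^{1/5})$ queries.*

• **Contribution 2: the trace.**

**Theorem 3.** *The trace of a PSD tensor of order four has an $(\epsilon,\delta)$-approximator that uses $\tilde O((d^{1/5}\epsilon^{-4/5}+\epsilon^{-4})\log(2/\delta))$ queries. Conversely, every $(\frac12,\frac13)$-approximator needs $\tilde\Omega(d^{1/5})$ queries, even on moment tensors.*

• **Contribution 3: higher orders.** As the order grows, the exponent approaches that of the exact algorithm.

**Theorem 4.** *For fixed even $N\ge6$, every $(\frac12,\frac13)$-approximator for the trace of moment tensors of order $N$ needs $\tilde\Omega(d^{1-6/(N+4)})$ queries.*

The algorithms run in polynomial time in exact arithmetic. The lower bounds place no restriction on adaptivity, precision or running time.

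**Organization of the paper.** Section 2 reviews earlier work, and Section 3 collects definitions and tools. Section 4 presents and analyses the estimators. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2. Related Work

For PSD matrices, Hutch++ [6] improves Theorem 1 to $O(1/\epsilon)$ queries by removing a low-rank part, and Diag++ [7] applies the same idea to the diagonal. Lower bounds for the trace appear in [6, 9]. Another line of work [10, 11, 12] estimates the trace of a large matrix from tensor-structured vectors. Both its oracle and its trace differ from ours.

The closest work is [1], which introduced our problem. We know of no earlier dimension-dependent lower bound for it on PSD tensors, and no $o(d)$ upper bound valid on that whole class. Khoury [13] recently obtained tight bounds in the same query model for a different task, recovering a spike from a cubic tensor with Gaussian noise.

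Our algorithms use random bucketing as in CountSketch [14], the convergence of conjugate gradients in the presence of outlying eigenvalues [15], and threshold sampling by random rescaling [16, 17]. Lemma 8(b) is a case of the reduction criterion of quantum information [18].

Matrix-vector lower bounds often use Wishart posteriors [19] or a reduction to block Krylov methods [20, 21]. That reduction grants about $k^2$ products to a $k$-query algorithm, which is too many for our purpose. We instead use the conjugacy of the inverse Wishart law [22], together with Gaussian conditioning as in [23]. Lemmas 14 and 15 were inspired by Lovett's work on analytic rank over finite fields [24], including his positive correlation argument.

## 3. Preliminaries

The order $N$ is fixed and $d$ is large. The symbol $C$ denotes constants that depend only on $N$. We write $a\lesssim b$, $a=\tilde O(b)$ or $b=\tilde\Omega(a)$ if $a\le C(\log d)^Cb$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean or operator, Frobenius and nuclear norms, and $\dagger$ denotes the pseudoinverse. "Gaussian" means standard Gaussian unless stated otherwise. With $N$ arguments, $\mathcal A(x_1,\dots,x_N)$ is the scalar contraction.

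**Definition 5.** A symmetric tensor of even order $N$ is *PSD* if its $d^{N/2}\times d^{N/2}$ unfolding is PSD. It is a *moment tensor* if it is a finite sum of tensors $v^{\otimes N}$.

**Definition 6.** An *$(\epsilon,\delta)$-approximator* of $T\ge0$ is an estimator that lies in $(1\pm\epsilon)T$ with probability at least $1-\delta$.

**Theorem 7 (standard tools).**

(a) *Matrix Bernstein [25].* If $Y_j\preceq\rho I$ are independent, centered, symmetric $n\times n$ matrices with $\|\sum EY_j^2\|\le v$, then $\Pr(\lambda_{\max}(\sum Y_j)\ge s)\le n\exp(-s^2/(2v+2\rho s/3))$.

(b) *Gaussian matrices [26, 27].* Let $W$ be $r\times s$ Gaussian with $r\ge s\ge2$. Its singular values lie in $\sqrt r\pm(\sqrt s+u)$ with probability at least $1-2e^{-u^2/2}$. If $r\ge s+2$, then $E\|W^\dagger\|_F^2=s/(r-s-1)$ and $E\|W^\dagger\|\le e\sqrt r/(r-s)$.

(c) *Anderson [28].* A centered Gaussian vector $z$ of any covariance satisfies $\Pr(\|z+a\|\le\rho)\le\Pr(\|z\|\le\rho)$ for every $a$.

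(d) *Carbery–Wright [29].* A nonzero polynomial $P$ of degree at most $r$ in Gaussian variables satisfies $\Pr(|P|\le\eta(EP^2)^{1/2})\le Cr\eta^{1/r}$.

(e) *Warren [30].* Any $M\ge v$ polynomials of degree at most $r$ in $v$ variables realize at most $(CrM/v)^v$ sign patterns in $\{-,0,+\}^M$.

## 4. Our estimators and their analysis

In this section $N=4$, $t_i=a_{i,i,i,i}$ and $T=\sum_it_i$.

### 4.1. Intuition for our estimators

The main task is to find the large diagonal entries. For a typical index, the variance of the estimator of [1] can be of order $dT^2$.

We treat the three input modes differently. Two are restricted to one of $k$ random buckets, which reduces the main part of the variance by a factor $k^2$. The third passes through a spectral filter that costs $\tilde O(k)$ queries and gains a further factor $k^3$. The same filtered vector serves every bucket. Thus $\tilde O(k)$ queries reduce this part of the variance to about $dT^2/k^5$.

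The filter introduces a bias, which we bound separately for each index.

### 4.2. Diagonal entries estimator

Consider a PSD tensor of mode size $n\le d$ with unfolding $\mathbf A$. Put
$$F(x)=\mathcal A(x,x,x,x),\qquad H_z=\mathcal A(z,z,\cdot,\cdot)\succeq0,\qquad M=\sum_jH_{e_j}.$$
A product with $H_z$ costs one query.

**Lemma 8.**

(a) *$|\mathcal A(x_1,\dots,x_4)|^4\le\prod_jF(x_j)$. Hence $\operatorname{tr}M=\operatorname{tr}\mathbf A\le(\sum_i\sqrt{t_i})^2\le nT$.*

(b) *$\mathbf A\preceq I\otimes M$. Hence $F(w)\le\|w\|^2\,w^TMw$.*

(c) *The mean $H$ of $C\log d$ matrices $H_z$, with independent Gaussian $z$, satisfies $H\succeq M/2$ with probability at least $1-d^{-2}$.*

*Proof.* (a) Apply Cauchy–Schwarz for $\mathbf A$ twice, using $\mathcal A(x,y,x,y)=\mathcal A(x,x,y,y)$.

(b) For any vectors $w_j$, symmetry and positivity give
$$\mathcal A(e_j,w_j,e_l,w_l)=\mathcal A(e_j,w_l,e_l,w_j)\le\tfrac12\big(w_l^TH_{e_j}w_l+w_j^TH_{e_l}w_j\big).$$
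Sum over $j$ and $l$.

(c) By (b), we may restrict to the range of $M$. Let $H_{jl}=H_{lj}$ be the blocks of $\mathbf A$. Then $EH_z=M$ and
$$E\,H_zM^{-1}H_z=M+2\sum_{j,l}H_{jl}M^{-1}H_{lj}.$$
The last sum adds the diagonal blocks of $\mathbf A(I\otimes M^{-1})\mathbf A$. This matrix is at most $\mathbf A$ by (b), so the sum is at most $M$. Apply Theorem 7(a) to copies of $I-M^{-1/2}H_zM^{-1/2}$. ∎

**Lemma 9 (cf. [15]).** *Let $H\succeq0$, $k\le d$ and $\mu\ge\operatorname{tr}H/k^3$ with $\mu>0$. For any fixed $C$, $\tilde O(k)$ products with $H$ compute $\mu(H+\mu I)^{-1}x$ to within $d^{-C}\|x\|$.*

*Proof.* At most $k$ eigenvalues $z_j$ of $H+\mu I$ lie outside $[\mu,(1+k^2)\mu]$. Multiply $\prod_j(1-z/z_j)$ by the Chebyshev residual polynomial of degree $O(k\log d)$ for this interval. The product equals $1$ at $0$, and on the spectrum it is below any prescribed power of $1/d$. Conjugate gradients does at least as well in the energy norm, and the condition number is at most $1+k^3$. ∎

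Fix $\eta\in(0,1)$ and let $k=\lceil(d/\eta^2)^{1/5}+\eta^{-2}\rceil$.

**Definition 10 (halving round).** Restrict $\mathcal A$ to a set of $n>k$ surviving indices, and put $r=\min(k^3,\eta n)$.

1. Draw $H$ as in Lemma 8(c). Use Theorem 1 to find $h\in[\operatorname{tr}H,2\operatorname{tr}H]$. If $h=0$, discard all indices. Otherwise put $\lambda=h/r$ and
$$R_\mu=\mu(H+\mu I)^{-1}\quad\text{for }\mu=\lambda,2\lambda,\dots,2^{\lceil\log_2r\rceil}\lambda .$$
2. Assign the indices independently and uniformly to $k$ buckets, and draw Rademacher vectors $x,x',x''$. Let the subscript $[i]$ denote restriction to the bucket of $i$. With one query per bucket, compute
$$y_i=x_ix_i'x_i''\,\mathcal A(R_\lambda x,x'_{[i]},x''_{[i]},e_i).$$
Let $Y_i$ be the largest $|y_i|$ over $C\log d$ independent repetitions.
3. Let $W_{\mu,i}$ be the largest value of $((I-R_\mu)z)_i^2$ over $C\log d$ Gaussian vectors $z$.
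4. Discard the $\lfloor n/2\rfloor$ indices with the smallest scores $S_i=Y_i+W_{\lambda,i}\sum_\mu\mu W_{\mu,i}$.

*Proof of the upper bound in Theorem 2.* A restriction of $\mathcal A$ is PSD and has trace at most $T$. By Lemma 9, a round costs $\tilde O(k)$ queries. The solver error changes each score by at most $T/d\le\eta T$ with high probability, so we analyse exact scores.

*Every score dominates its diagonal entry.* Let $\beta_i=\mathcal A(R_\lambda e_i,e_i,e_i,e_i)$. Averaging $y_i$ over the eight values of $(x_i,x_i',x_i'')$ gives $\beta_i$, so $|y_i|\ge|\beta_i|$ with probability at least $1/8$. With probability $1-O(1/d)$, therefore, all $i$ and $\mu$ satisfy
$$Y_i\ge|\beta_i|,\qquad W_{\mu,i}\ge\|(I-R_\mu)e_i\|^2 .$$

Put $w=(I-R_\lambda)e_i$. Lemma 8(a) gives $t_i\le|\beta_i|+t_i^{3/4}F(w)^{1/4}$, and hence $t_i\le4|\beta_i|+F(w)$. By Lemma 8(b,c), $F(w)\le2\|w\|^2w^THw$. For $0\le s\le h$ we have
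$$s\Big(\frac s{s+\lambda}\Big)^2\le9\sum_\mu\mu\Big(\frac s{s+\mu}\Big)^2 .$$
Indeed, use $\mu=\lambda$ if $s\le\lambda$, and a value $\mu\in[s,2s]$ otherwise. Applying this to the eigenvalues of $H$ gives $w^THw\le9\sum_\mu\mu W_{\mu,i}$. Thus $t_i\le18S_i$.

*Most scores are small.* We have $\|I-R_\mu\|_F^2\le\operatorname{tr}H/\mu$ and $E\operatorname{tr}H\le nT$. Markov's inequality, with failure probability a small multiple of $1/\log d$, gives
$$h\lesssim nT,\qquad\sum_iW_{\lambda,i}\lesssim r,\qquad\sum_i\sum_\mu\mu W_{\mu,i}\lesssim nT .$$
Given $H$ and $h$,
$$Ey_i^2=\sum_{j,l}k^{1-|\{i,j,l\}|}\,\|R_\lambda\mathcal A(e_i,e_j,e_l)\|^2 .$$
For triples with three distinct indices, use
$$\sum_{i,j,l}\|R_\lambda\mathcal A(e_i,e_j,e_l)\|^2=\|(I\otimes R_\lambda)\mathbf A\|_F^2\le\|R_\lambda MR_\lambda\|\operatorname{tr}\mathbf A\le\frac\lambda2nT\lesssim\frac{n^2T^2}r .$$
For the other triples, use $\|\mathcal A(e_i,e_j,e_l)\|^2\le\sqrt{t_it_jt_l\,nT}$. Triples with two distinct indices contribute at most $3nT^2/k$ in total. The term $j=l=i$ is $O(T^2/n)$ when $t_i\le10T/n$, which holds for at least $9n/10$ indices.

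By Markov's inequality again, at least half of the indices satisfy
$$S_i\lesssim T\Big(\sqrt{\frac n{k^2r}}+\frac1{\sqrt k}+\frac1{\sqrt n}+\frac rn\Big)\le4\eta T .$$
So every discarded index has $t_i\lesssim\eta T$.

Take $\eta=\epsilon/(\log d)^C$. Repeat the round until at most $k$ indices survive, and read their diagonal entries with one query each. A union bound over the $O(\log d)$ rounds completes the proof. ∎

### 4.3. Trace estimator

*Proof of the upper bound in Theorem 3.* Draw independent uniform $u_i\in(0,1)$ and rescale coordinate $i$ by $u_i^{-1/4}$ in all four modes. The new tensor is PSD, has diagonal $t_i/u_i$, and can be queried at no extra cost. With probability $0.98$, all $u_i$ are at least $1/(100d)$ and the new trace is at most $100T\ln(100d)$.

Let $\hat T=\max_it_i/u_i$. If $T>0$, then
$$\Pr(\hat T<T/5)\le e^{-5},\qquad\Pr(\hat T>100T)\le0.01 .$$
Theorem 2 with accuracy $1/(C\log d)$ therefore finds $\hat T$. If the value found is zero, output zero.

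Now redraw the $u_i$ and put $\theta=\epsilon^2\hat T/10^4$. Theorem 2 with accuracy $\epsilon^2/(C\log d)$ finds every $i$ with $t_i/u_i\ge\theta$. Output
$$X=\sum_{i:\ t_i/u_i\ge\theta}\max(t_i,\theta).$$
Index $i$ appears independently with probability $\min(1,t_i/\theta)$. So $EX=T$ and $\operatorname{Var}X\le\theta T\le\epsilon^2T^2/100$.

By Chebyshev's inequality, the whole procedure succeeds with probability at least $0.9$. Take the median of $O(\log(2/\delta))$ runs. ∎

## 5. Lower bounds

Notation in this section is independent of Section 4. Fix an even $N\ge4$ and put $m=N-1$. Call an event *likely* if it fails with probability at most $10^{-4}$. We use fewer than 40 such events.

**Theorem 11.** *Let $k$ be a power of two with $d^{1/10}\le k\le d/2$. There are a number $T_0\lesssim d$ and a random symmetric tensor $\mathcal A$ with the following properties.*

1. *With probability $0.99$, $\mathcal A$ is a moment tensor of trace at most $T_0$.*
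2. *Suppose that, for a large enough constant $C$,*
$$\tau^2\,\frac{k^{N+1}}{d^{N-1}}\Big(1+\frac{k^3}d\Big)\le(\log d)^{-C}.\tag{1}$$
*Let $i$ be an independent uniform index, and consider any deterministic algorithm that makes $k$ queries of the form $\mathcal A(x,\dots,x)$. The laws of $(i,\text{transcript})$ on the inputs $\mathcal A$ and $\mathcal A+\tau e_i^{\otimes N}$ are within total variation distance $0.1$.*

*Proof of the lower bounds in Theorems 2–4.* By polarization, $2^m$ queries of this form simulate a general query. Averaging over the coins extends Theorem 11 to randomized algorithms.

For the trace, take $\tau=4T_0$. A successful estimate is at most $1.5T_0$ on the first input and at least $2T_0$ on the second. This distinguishes the inputs with advantage greater than $0.1$, so (1) must fail. Hence
$$k=\tilde\Omega\big(\min\{d^{(N-3)/(N+1)},\ d^{(N-2)/(N+4)}\}\big).$$
The minimum is $d^{1/5}$ for $N=4$ and $d^{1-6/(N+4)}$ for $N\ge6$.

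For the diagonal, take $N=4$ and $\tau=4\epsilon T_0$. With probability $0.98$, part 1 holds and the $i$th diagonal entry of $\mathcal A$ is below $\epsilon T_0$. A successful estimate of that entry is then below $2\epsilon T_0$ on the first input. On the second it is at least $\tau-\epsilon(T_0+\tau)\ge2\epsilon T_0$. Finally, (1) holds for $k\le(d/\epsilon^2)^{1/5}/(\log d)^C$, since such $k$ satisfy $k^3\le d$. ∎

### 5.1. Intuition and the hard instance

The answer to query $x_t$ will essentially be $G^Tv_t$, where $G$ is a Gaussian matrix. The spike $\tau e_i^{\otimes N}$ adds $\tau x_{t,i}^me_i$. To hide it in column $i$ of $G$, we need a short vector $\mu$ with $\langle\mu,v_t\rangle=\tau x_{t,i}^m$ for all $t$.

An algorithm could obstruct this in three ways: by filtering its queries, by filtering the answers, or by making the contributions of several queries cancel. Section 5.3 rules out the first two. Sections 5.4 and 5.5 limit the third.

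**The covariance.** Put $n_0=10^7k^2$, $\nu=n_0+k$ and $\psi=k/n_0$. Let $B=\psi(W^TW)^{-1}$, where $W$ is $\nu\times n_0$ Gaussian.

A *scale* is a power of two $R$ between $128k$ and $R_1=C_1k^3$, where $C_1$ is a large power of two. Let $\Lambda_R$ be the $J=\lceil4\log_2d\rceil$ Chebyshev nodes of $[0,1/R]$. Define
$$D=B\oplus\bigoplus_R\bigoplus_{\lambda\in\Lambda_R}\lambda I_{\lceil1/\lambda\rceil}.$$
Its dimension $n$ is $\tilde O(k^3)$. By Theorem 7(b), it is likely that
$$\operatorname{tr}D\lesssim1,\qquad\|D\|\lesssim1/k,\qquad B\succeq k^{-4}I.\tag{2}$$

**The weights.** Let $\kappa=\tilde O(k^3)$ be a power of two, at least $8k^3$, to be fixed after Lemma 13. For $\ell=1,2,4,\dots,k$, *layer $\ell$* has $L_\ell=\kappa/\ell$ indices $r$, each of weight $w_r=1/L_\ell$. An additional *masking layer* has $L_*=\lceil kn\log^2d\rceil$ indices. Their weights are $w_r=(1+\zeta_r/\log d)/L_*$, where $\zeta$ is Gaussian.

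**The tensor.** Let $H$ have one Gaussian row $h_r\in\mathbb R^n$ for each index $r$. Let $G$ be $n\times d$ Gaussian, and let $\mathcal E$ be Gaussian in the space of symmetric tensors. All these random objects are independent. Set
$$\mathcal A_0=\sum_rw_r\,(G^TD^{1/2}h_r)^{\otimes N},\qquad\mathcal A=\mathcal A_0+E[z^{\otimes N}]+\sigma\mathcal E,$$
where $z\in\mathbb R^d$ is Gaussian.

Every nonzero nonnegative form has positive Gaussian mean. By duality, $E[z^{\otimes N}]$ lies in the interior of the cone of moment tensors. Choose $\sigma>0$ so small that the last two terms likely sum to a moment tensor of trace $O(d)$.

It is also likely that all weights are positive and have sum $O(\log d)$. In that case
$$E[\operatorname{tr}\mathcal A_0\mid D,w]\le Cd\,(\operatorname{tr}D)^{N/2}\sum_rw_r .$$
With (2) and Markov's inequality, this proves part 1 of Theorem 11.

### 5.2. Simulating the queries

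Until Section 5.6, the algorithm runs on $\mathcal A$. Choose orthonormal vectors $q_t$ successively so that $x_t\in\operatorname{span}(q_1,\dots,q_t)$. Let $g_t=Gq_t$, and let $f_1,f_2,\dots$ be the Gram–Schmidt orthonormalization of $D^{1/2}g_1,D^{1/2}g_2,\dots$. Put
$$u_t=Hf_t,\qquad(y_t)_r=w_r\langle h_r,D^{1/2}Gx_t\rangle^m,\qquad v_t=D^{1/2}H^Ty_t .$$
Then $\mathcal A_0(x_t,\dots,x_t)=G^Tv_t$. Choose orthonormal $\tilde y_t$ successively with $y_t\in\operatorname{span}(\tilde y_1,\dots,\tilde y_t)$, and let $P_t=\sum_{s<t}\tilde y_s\tilde y_s^T$.

At step $t$, expose $Gq_t$, $Hf_t$, $H^T\tilde y_t$ and $G^Tv_t$, in this order. A Gaussian matrix remains Gaussian on the orthogonal complements of its exposed left and right vectors. We can therefore realize the process with independent Gaussian vectors $\gamma_t,\xi_t,\theta_t$, and further ones for $G^Tv_t$, so that
$$g_t\in\gamma_t+\operatorname{span}(v_1,\dots,v_{t-1}),\tag{3}$$
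$$u_t=(I-P_t)\theta_t+\delta_t,\qquad\delta_t=\sum_{s<t}\langle\xi_s,f_t\rangle\,\tilde y_s,\tag{4}$$
$$H^T\tilde y_t=\xi_t+\sum_{s\le t}\big(\langle u_s,\tilde y_t\rangle-\langle\xi_t,f_s\rangle\big)f_s .\tag{5}$$
Let $Q,X,F,U,\tilde Y,\Gamma,\Xi$ be the matrices with columns $q_t,g_t,f_t,u_t,\tilde y_t,\gamma_t,\xi_t$, respectively. Put $S=D^{1/2}\Xi$. By (5),
$$v_t\in S\tilde Y^Ty_t+\operatorname{span}(Dg_1,\dots,Dg_t).\tag{6}$$

The Gram–Schmidt coefficients, the vectors $D^{1/2}f_t$ and the numbers $\langle\xi_s,f_t\rangle$ are all computable from $S$, the $g_t$ and the $Dg_t$. Hence *the $g_t$ can be generated from the samples $S$, the earlier products $Dg_s$, and randomness independent of $(B,\Xi)$*.

Subscripts $B$ and $\lambda$ select the rows in the corresponding block of $D$. By (3), $X_B$ has rank $k$ almost surely.

### 5.3. The limits of filtering

For $p=(a,b,c)\in(\mathbb R^k)^3$, put $\phi(p)=\Gamma a+Sb+DXc$. By (3) and (6), $g_t=\phi(p_t)$ for some $p_t$ whose first component is $e_t$ and whose third component is supported on indices below $t$. Define
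$$\mathsf T(a,b,c)=\sum_tc_tp_t .$$
This map is nilpotent, and $\phi(\mathsf Tp)=Xc$.

**Lemma 12.** *Let $K=X_B(X_B^TBX_B)^{-1}X_B^T$. The following are likely.*

- *$|p|:=\|\phi_B(p)\|$ is a Euclidean norm, and $\|(a,b)\|\le k|p|$.*
- *With respect to this norm, $\|\mathsf T\|_*=O(k^3)$.*
- *$\operatorname{tr}(S_B^TKS_B)=O(k^2)$.*

*The implied constants are absolute.*

*Proof.* Drop the subscript $B$. Put $\Psi=\psi I+SS^T$. Given $S$, the matrix $B$ has density proportional to
$$\det(B)^{-(\nu+k+n_0+1)/2}\exp(-\tfrac12\operatorname{tr}\Psi B^{-1}).\tag{7}$$
This is an inverse Wishart law. Thus $E[B^{-1}\mid S]=(\nu+k)\Psi^{-1}$, while $\psi\,EB^{-1}=\nu I$.

Let $\mathcal D$ consist of $S$, the independent randomness of the simulation (including $\Gamma$), and $BX$. The products $BX$ are adaptively chosen linear measurements of $B$. So the law of $B$ given $\mathcal D$ has density (7) on the affine space that they determine.

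Let $V$ be an orthonormal basis of $(\operatorname{range}BX)^\perp$, and put $\Sigma=V^TBV$. Since $[X,V]$ is invertible and $V^TBX=0$, the matrix $\Sigma$ is an affine coordinate on that space. Moreover,
$$\det B\propto\det\Sigma,\qquad B^{-1}=K+V\Sigma^{-1}V^T .$$
Comparing with (7), $\Sigma$ is inverse Wishart with scale $V^T\Psi V$ and $\nu'=\nu+2k$ degrees of freedom. Therefore
$$E[B^{-1}\mid\mathcal D]=K+\nu'\,V(V^T\Psi V)^{-1}V^T.\tag{8}$$

Put $\bar S=VV^TS$ and $\chi=\psi\operatorname{tr}(\psi I+\bar S^T\bar S)^{-1}$. Let $P$ project onto $\operatorname{range}[S,BX]$ and let $P_\Gamma$ project onto $\operatorname{range}\Gamma$. The matrix
$$\psi V(V^T\Psi V)^{-1}V^T=VV^T-\bar S(\psi I+\bar S^T\bar S)^{-1}\bar S^T$$
has trace $n_0-2k+\chi$. It equals $I-P$ plus a PSD matrix of trace at most $\chi$.

Pair (8) with $\psi I$, then with $\Psi$, and take expectations:
$$E[\psi\operatorname{tr}K+\nu'\chi]=n_0\nu-\nu'(n_0-2k)=6k^2,$$
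$$E\operatorname{tr}\Psi K=n_0(\nu+k)-\nu'(n_0-k)=3k^2 .$$
Now pair (8) with $\psi P_\Gamma$, which is independent of $B$. This gives $\nu k\le\nu'(k-E\operatorname{tr}P_\Gamma P)+6k^2$, so $E\operatorname{tr}P_\Gamma P\le8k^2/\nu'$. By Markov's inequality, it is likely that
$$\operatorname{tr}K=O(k^3),\quad\operatorname{tr}S^TKS=O(k^2),\quad\chi\le\tfrac12,\quad\|P_\Gamma P\|\le\tfrac12 .$$
The bound on $\chi$ forces $\bar S^T\bar S\succeq\psi I$ and $\|\bar S^\dagger\|_F^2\le1/\psi=O(k)$.

Write $\phi(p)=\Gamma a+v$ with $v=Sb+BXc$. The bound on $\|P_\Gamma P\|$ gives $\|\Gamma a\|,\|v\|\le2|p|$. Also
$$b=\bar S^\dagger v,\qquad Xc=(K-KS\bar S^\dagger)v .$$
Together with Theorem 7(b) for $\Gamma$, these prove the first claim. Since $|\mathsf Tp|=\|Xc\|$, they also give
$$\|\mathsf T\|_*\le2\operatorname{tr}K+2\,(\operatorname{tr}K\cdot\operatorname{tr}S^TKS)^{1/2}\,\|\bar S^\dagger\|_F=O(k^3).\qquad∎$$

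Fix $C_1$ so that $2\|\mathsf T\|_*<R_1$ on this event.

**Lemma 13.** *The following are likely, with hidden factors independent of $\kappa$.*

(i) *$\|x\|\lesssim\|D^{1/2}Gx\|$ for all $x\in\operatorname{range}Q$.*

(ii) *$\|\sum_tc_ty_t\|\lesssim\|\sum_tc_tv_t\|$ for all $c\in\mathbb R^k$.*

(iii) *$\|\Xi^TF\|_F^2\lesssim k^3$.*

*Proof.* Let $a(\lambda),b(\lambda)$ be the first two components of $(I-\lambda\mathsf T)^{-1}p$. From $\phi_\lambda(p)=\Gamma_\lambda a+\sqrt\lambda\,\Xi_\lambda b+\lambda\phi_\lambda(\mathsf Tp)$ we get
$$\phi_\lambda(p)=\Gamma_\lambda a(\lambda)+\sqrt\lambda\,\Xi_\lambda b(\lambda).$$
Each of these blocks has at least $128k$ rows. By Theorem 7(b), it is likely that for all nodes $\lambda$ and all $p$,
$$\|a(\lambda)\|^2+\lambda\|b(\lambda)\|^2\le4\lambda\|\phi_\lambda(p)\|^2,\qquad\lambda\|\Xi_\lambda\|^2=O(1),\qquad\lambda\|\Xi_\lambda^T\Gamma_\lambda\|^2=O(k).\tag{9}$$

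For a scale $R$, use the singular value decomposition in the norm $|\cdot|$ to write $\mathsf T=\mathsf T'+\mathsf T''$, with $\|\mathsf T'\|\le R/2$ and $\operatorname{rank}\mathsf T''\le2\|\mathsf T\|_*/R$. Let
$$\mathcal P_R=\{p:\ \mathsf T''(I-\lambda\mathsf T')^{-1}p=0\text{ for all nodes }\lambda\le1/R\}.$$
This subspace has codimension $\tilde O(k^3/R)$, and $\mathcal P_{R_1}$ is the whole space.

Let $p\in\mathcal P_R$, and let $\lambda$ be zero or a node at most $1/R$. Then $(I-\lambda\mathsf T)^{-1}p=\sum_j\lambda^j\mathsf T'^jp$. So at these points $(a(\lambda),b(\lambda))$ is within $k2^{1-J}|p|$ of a single vector polynomial of degree below $J$.

On $[0,1/R]$, such a polynomial is bounded by $2J$ times its maximum on $\Lambda_R$, by discrete orthogonality of Chebyshev polynomials. Hence
$$\|a(\lambda)\|\le2J\max_{\lambda'\in\Lambda_R}\|a(\lambda')\|+k^{-2}|p|,\quad\text{and likewise for }b.\tag{10}$$
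By (2), $k^{-2}|p|\le\|D^{1/2}\phi(p)\|$. Taking $R=R_1$ and $\lambda=0$, we obtain from (9) and (10)
$$\|a\|\lesssim\|D^{1/2}\phi(p)\|,\qquad\|b\|\lesssim\|\phi(p)\| .$$
The first bound, for $p=\sum c_tp_t$, is (i). The second, with (6), is (ii).

For (iii), give $\mathbb R^k$ the norm $\|D^{1/2}Xc\|$ and put $p=\sum c_tp_t$. Then $\|\Xi^TF\|_F$ is the Frobenius norm of the map
$$c\mapsto S^TXc=S_B^TX_Bc+\sum_\lambda\sqrt\lambda\,\Xi_\lambda^T\Gamma_\lambda a(\lambda)+\sum_\lambda\lambda\,\Xi_\lambda^T\Xi_\lambda b(\lambda).$$
There are $\tilde O(1)$ terms. The first has squared Frobenius norm at most $\operatorname{tr}S_B^TKS_B=O(k^2)$. By (9), each term of the first sum has operator norm $O(\sqrt k)$, and so squared Frobenius norm $O(k^2)$.

Finally, $c\mapsto b(\lambda)$ has squared operator norm $\tilde O(R)$ on the subspace where $p\in\mathcal P_R$. For $\lambda>1/R$ this is (9), and otherwise it follows from (9) and (10). By the min-max principle, its squared singular values sum to $\tilde O(k^2+\sum_R(k^3/R)\cdot R)=\tilde O(k^3)$. ∎

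Fix $\kappa$ to exceed the bound in (iii).

### 5.4. Small balls and diagonals

This subsection is independent of the algorithm. Call a multilinear map $\mathcal Z:(\mathbb R^k)^j\to\mathbb R^k$ *$\alpha$-small* if, for independent Gaussian $z_1,\dots,z_j$,
$$\Pr\big(\|\mathcal Z(z_1,\dots,z_j)\|\le\alpha/\sqrt\ell\big)\ge e^{-\ell}\qquad\text{for all }1\le\ell\le k .$$
For $j\le N$, Theorem 7(d) applied to $\|\mathcal Z\|^2$ then gives $\|\mathcal Z\|_F=O(\alpha)$. We also use the following observation.

**(∗)** *Let $\rho\ge1$. Suppose that $\|\mathcal Z\|_F\le\alpha$ and that the probability above is at least $e^{-\rho\ell}$ for $\ell=1,2,4,\dots,k$. Then $\mathcal Z$ is $2\alpha\sqrt\rho$-small.*

For $\ell\ge\rho$, round $\ell/\rho$ down to a power of two. For $\ell<\rho$, use Markov's inequality.

**Lemma 14.** *Let $\Phi$ be a vector-valued polynomial on $(\mathbb R^k)^j$, and let $\mathcal L$ be a multilinear map with*
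$$\sum_{\iota\in\{0,1\}^j}(-1)^{|\iota|}\Phi(z_1^{\iota_1},\dots,z_j^{\iota_j})=\mathcal L(z_1^0-z_1^1,\dots,z_j^0-z_j^1).$$
*Let $z=(z_1,\dots,z_j)$ be Gaussian, let $E_1,\dots,E_s$ be closed sets, and put $q=\prod_l\Pr(\Phi(z)\in E_l)$. With probability at least $q^{2^j}$, simultaneously for all $l$, the point $(2/s)^{j/2}\mathcal L(z)$ is a signed sum of $2^j$ points of $E_l$.*

*Proof.* Take independent copies $z^{(1)},\dots,z^{(s)}$ of $z$. Their mean $\bar z$ is independent of the deviations $\Delta_l=z^{(l)}-\bar z$. Fix the deviations so that the event "$\Phi(\bar z+\Delta_l)\in E_l$ for all $l$" has probability at least $q$.

Apply Cauchy–Schwarz once in each of the $j$ blocks. With probability at least $q^{2^j}$, the event holds at all $2^j$ points that take each block from either $\bar z$ or an independent copy $\bar z'$. The alternating sum over these points is $\mathcal L(\bar z-\bar z')$, and $\bar z-\bar z'$ has covariance $(2/s)I$. ∎

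**Lemma 15.** *If $j\le N$ and $\mathcal Z$ is $\alpha$-small, then $\sum_l|\mathcal Z(e_l,\dots,e_l)_l|\lesssim\alpha$.*

*Proof.* We use induction on $j$. Write $\mathcal Z(z_1,z')=M(z')z_1$ with $z'=(z_2,\dots,z_j)$. A fixed matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfies
$$\Pr\big(\|Mz_1\|\le\alpha/\sqrt\ell\big)\le e^{\ell/2}\,Ee^{-\ell^2\|Mz_1\|^2/2\alpha^2}=e^{\ell/2}\prod_l(1+\ell^2\sigma_l^2/\alpha^2)^{-1/2}.$$
Suppose that $\ell$ is an integer and the left side is at least $e^{-2\ell}$. Then $\sum_l\ln(1+\ell^2\sigma_l^2/\alpha^2)\le5\ell$, so
$$\sigma_\ell\le C\alpha/\ell,\qquad\sum_{l\ge\ell}\sigma_l^2\le C^2\alpha^2/\ell .$$
For $j=1$ this gives $\|M\|_*\lesssim\alpha$, which proves the claim.

For $j\ge2$, let $E_\ell$ be the set of matrices within Frobenius distance $C\alpha/\sqrt\ell$ of a matrix of rank below $\ell$. We have shown that $\Pr(M(z')\in E_\ell)\ge e^{-\ell}-e^{-2\ell}\ge e^{-2\ell}$.

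Fix a power of two $\ell\le k$. Apply Lemma 14 with $\Phi=\mathcal L=M$ and the sets $E_1,E_2,E_4,\dots,E_\ell$. With probability at least $e^{-C\ell}$, the singular values of $M(z')$ satisfy
$$\sum_{l>2^j(\ell'-1)}\sigma_l^2\lesssim\alpha^2/\ell'\qquad(\ell'=1,2,4,\dots,\ell).$$
By Cauchy–Schwarz on consecutive blocks, the first $2^j(\ell-1)$ singular values then have sum $\tilde O(\alpha)$. So $\mathcal Z'(z'):=\operatorname{diag}M(z')$ lies within distance $\tilde O(\alpha/\sqrt\ell)$ of the $\ell_1$ ball of radius $\tilde O(\alpha)$.

The unit $\ell_1$ ball is covered by $(2k+1)^\ell$ Euclidean balls of radius $\ell^{-1/2}$. This is Maurey's argument: average $\ell$ random elements of $\{0,\pm e_1,\dots,\pm e_k\}$. Hence $\mathcal Z'(z')$ falls in some fixed ball of radius $\tilde O(\alpha/\sqrt\ell)$ with probability at least $e^{-C\ell\log d}$. By Theorem 7(c), applied in $z_2$, we may center that ball at zero.

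Since $\|\mathcal Z'\|_F\le\|\mathcal Z\|_F=O(\alpha)$, observation (∗) shows that $\mathcal Z'$ is $\tilde O(\alpha)$-small. It has $j-1$ arguments and the same diagonal as $\mathcal Z$, so the induction hypothesis applies. ∎

The next lemma is the usual double-sampling bound of Vapnik and Chervonenkis, with a large second sample.

**Lemma 16.** *Consider the sets $\{u:P(u,\vartheta)\le0\}$, where $\vartheta\in\mathbb R^v$ and $P$ is a polynomial of degree $O(1)$. Draw $L\ge4v$ independent Gaussian points, and let $0<q\le1/3$. The probability that some set of measure at most $q$ contains at least half of the points is at most $2(CL)^v12^{L/2}q^{L/4}$.*

*Proof.* Extend the sample to $M=\lceil L/q\rceil$ points. If such a set exists, then with conditional probability at least $1/2$ it contains at most $3L$ of the $M$ points.

Given the unordered points, Theorem 7(e) allows at most $(CM)^v$ subsets. A subset of size at most $3L$ occupies half of the first $L$ positions with probability at most $2^L(3q)^{L/2}$. Take a union bound and use $q^{-v}\le q^{-L/4}$. ∎

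### 5.5. The limits of cancellation

Let $\pi_i\in\operatorname{range}F$ be the vector with $\langle\pi_i,D^{1/2}Gx\rangle=x_i$ for all $x\in\operatorname{range}Q$. Put
$$\beta_i=\sup\Big\{\Big|\sum_tc_tx_{t,i}^m\Big|:\ \Big\|\sum_tc_ty_t\Big\|\le1\Big\}.$$

**Lemma 17.** *It is likely that all but $10^{-4}d$ indices satisfy $\|\pi_i\|^2\lesssim k/d$ and $\beta_i^2\lesssim k^{N+1}/d^{N-1}$.*

*Proof.* Let $U_r$ be the rows of $U$. Consider the maps
$$\mathcal Z(u)=\sum_{t\le k}\langle a_t,u\rangle^m\,b_t,\qquad a_t,b_t\in\mathbb R^k,$$
and identify each with its symmetric multilinear version. We first show that the following statement is likely:
$$\text{every such }\mathcal Z\text{ with }\sum_rw_r^2\|\mathcal Z(U_r)\|^2\le k\text{ is }\tilde O(k^2)\text{-small}.\tag{11}$$

Call a matrix of the same shape as $U$ *bad* if, for some $\ell$, a set $\{\|\mathcal Z\|\le1\}$ of Gaussian measure at most $e^{-40\ell}$ contains at least half of the rows in layer $\ell$. By Lemma 16 with $v=2k^2$, a Gaussian matrix is bad with probability at most $e^{-8\kappa}$.

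The matrix $U$ is not Gaussian, so we change measure. Put $\eta=k^{-2N}$, and let $U'$ have columns $u_t'=u_t+\eta P_t\theta_t$. Condition on all randomness of the simulation except the $\theta_t$. The columns $u'_1,\dots,u'_{t-1}$ determine $\theta_1,\dots,\theta_{t-1}$, and hence $P_t$ and $\delta_t$. By (4), $u'_t$ then has law $\mathcal N(\delta_t,I-P_t+\eta^2P_t)$, with $\delta_t\in\operatorname{range}P_t$.

At the realized point, the density of $U'$ relative to the Gaussian law is therefore at most
$$\eta^{-k^2}\exp\Big(\sum_t\|\delta_t\|^2+\eta^2\sum_t\|P_t\theta_t\|^2\Big).$$
Lemma 13(iii) gives $\sum\|\delta_t\|^2\le\kappa$, and it is likely that $\sum\|P_t\theta_t\|^2\le k^2$. On these events the density is at most $e^{2\kappa}$. They occur together with a bad $U'$ with probability at most $e^{-6\kappa}$, so we may assume that $U'$ is not bad.

By (4), it is likely that all $\|U_r\|\le k^2$. Since $\|U'_r-U_r\|\le\eta k$, we then have $\|\mathcal Z(U'_r)-\mathcal Z(U_r)\|\le\|\mathcal Z\|_F/k$.

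Let $\mathcal Z$ satisfy the hypothesis of (11), and put $\alpha^2=2k\kappa$. At least half of the rows in layer $\ell$ have $\|\mathcal Z(U_r)\|^2\le2kL_\ell=\alpha^2/\ell$. As $U'$ is not bad,
$$\Pr_z\big(\|\mathcal Z(z)\|\le\alpha/\sqrt\ell+\|\mathcal Z\|_F/k\big)\ge e^{-40\ell}.$$
Since $E\|\mathcal Z(z)\|^2\ge\|\mathcal Z\|_F^2$, the case $\ell=1$ and Theorem 7(d) give $\|\mathcal Z\|_F=O(\alpha)$. So the radius above is $O(\alpha/\sqrt\ell)$.

Apply Lemma 14 with $s=1$ and $\Phi=\mathcal Z((z_1+\dots+z_m)/\sqrt m)$. Here $\mathcal L$ is a constant multiple of the multilinear version of $\mathcal Z$. Observation (∗) now proves (11).

We turn to the indices. Lemma 13(i) gives $\sum_i\pi_i\pi_i^T\preceq\rho FF^T$ with $\rho\lesssim1$. So all but $10^{-5}d$ indices have $\|\pi_i\|^2\le10^5\rho k/d$. Suppose that at least $10^{-5}d$ of these have $\beta_i>\beta$. Sampling from them independently and using Theorem 7(a), we find $i_1,\dots,i_k$ among them such that
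$$\Pi=F^T[\pi_{i_1},\dots,\pi_{i_k}]\quad\text{satisfies}\quad\|\Pi\|^2\lesssim k/d .$$

Let $c^{(l)}$ witness $\beta_{i_l}>\beta$. Take $a_t=F^TD^{1/2}Gx_t$ and $b_t=(c_t^{(l)})_{l\le k}$. We have
$$(y_t)_r=w_r\langle a_t,U_r\rangle^m,\qquad x_{t,i}=\langle a_t,F^T\pi_i\rangle .$$
So the resulting $\mathcal Z$ satisfies the hypothesis of (11), and $|\mathcal Z(\Pi e_l)_l|>\beta$ for every $l$.

Composing each argument with the contraction $\Pi/\|\Pi\|$ preserves smallness, by Theorem 7(c). Lemma 15 then gives $k\beta/\|\Pi\|^m\lesssim k^2$, that is, $\beta^2\lesssim k^2(k/d)^m$. ∎

### 5.6. Hiding the spike

*Proof of Theorem 11, part 2.*

**Step 1: two short vectors.** Let $\mu$ and $\dot\zeta$ be the minimum-norm solutions of
$$\langle\mu,v_t\rangle=\tau x_{t,i}^m,\qquad\frac1{L_*\log d}\sum_r\dot\zeta_r\langle h_r,D^{1/2}Gx_t\rangle^mh_r=\tau x_{t,i}^m\,\pi_i\qquad(t\le k).\tag{12}$$
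In this step, $r$ runs over the masking layer. By duality and Lemma 13(ii), $\mu$ exists when $\beta_i<\infty$, and $\|\mu\|\lesssim\tau\beta_i$.

For $\dot\zeta$, consider the tensors $\mathcal Y=\operatorname{Sym}\sum_{t\le k}a_t^{\otimes m}\otimes b_t$ with $a_t,b_t\in\mathbb R^n$. By Theorem 7(d) and Lemma 16, with $v=2kn$ and $q=10^{-3}$, it is likely that all of them satisfy
$$\sum_r\langle\mathcal Y,h_r^{\otimes N}\rangle^2\ge L_*\|\mathcal Y\|_F^2/C .$$
Pair the second system in (12) with vectors $b_t$, and take $a_t=D^{1/2}Gx_t$. Its right side becomes $\tau\langle\mathcal Y,\pi_i^{\otimes N}\rangle$. So by duality $\dot\zeta$ exists, and $\|\dot\zeta\|\lesssim\tau\sqrt{L_*}\,\|\pi_i\|^N$.

Put $\omega=D^{1/2}\pi_i$. For the indices of Lemma 17, (2) gives $\|\omega\|^2\lesssim1/d$. Also $L_*\lesssim k^4$, and it is likely that $\|G\|^2\lesssim d+k^3$. By (1), with probability at least $0.995$ the vectors $\pi_i,\mu,\dot\zeta$ exist and
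$$\|\dot\zeta\|+\|\mu\|\big(1+\|\omega\|+\|G\|\|\omega\|\big)\le1/\log d .\tag{13}$$
Call this event *good*.

**Step 2: likelihoods.** Take as reference the law of the transcript $o$ on the input $E[z^{\otimes N}]+\sigma\mathcal E$. Let $\Pi_o$ project onto the span of the tensors $\operatorname{Sym}(x_t^{\otimes m}\otimes e_j)$. The transcript determines $\Pi_o\mathcal E$ and leaves the orthogonal part Gaussian. Adding a fixed symmetric tensor $\mathcal C$ to the input therefore gives the transcript the density
$$\mathsf L(o,\mathcal C)=\exp\big(\langle\Pi_o\mathcal C,\mathcal E\rangle/\sigma-\|\Pi_o\mathcal C\|_F^2/2\sigma^2\big).$$
This depends on $\mathcal C$ only through the vectors $\mathcal C(x_t,\dots,x_t)$.

For $s\in\{0,\pm1\}$, the transcript on $\mathcal A+s\tau e_i^{\otimes N}$ has density
$$p_s(i,o)=\int\mathsf L(o,\mathcal A_0+s\tau e_i^{\otimes N})\,\varphi,$$
where $\varphi$ is the Lebesgue density of $(B,H,\zeta,G)$. In this integral $o$ is fixed, and so are the queries and $Q$.

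**Step 3: changing variables.** Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$. Put
$$G_\perp=GQ_\perp,\qquad\vartheta=\langle\mu,\omega\rangle,\qquad\Delta=\mu\,(G_\perp^T\omega-Q_\perp^Te_i)^T .$$
For $s=\pm1$, define a map $\Theta_s$ on the good set. It fixes $B$, $H$ and $GQ$, and sends
$$\zeta\mapsto\zeta-s\dot\zeta,\qquad G_\perp\mapsto G_\perp^s=G_\perp+\frac s{1-s\vartheta}\,\Delta .$$
The vector $\dot\zeta$ depends on neither $\zeta$ nor $G_\perp$, and $\mu,\omega$ do not depend on $G_\perp$. So $\Theta_s$ is injective and triangular, with Jacobian $\mathsf J_s=(1-s\vartheta)^{-(d-k)}$. In particular, $\mathsf J_+\mathsf J_-\ge1$.

By (12), $\Theta_s$ replaces $v_t$ with $v_t^s=v_t-s\tau x_{t,i}^m\omega$. We have $(GQ)^T\omega=Q^Te_i$ and $\langle\mu,v_t^s\rangle=\tau x_{t,i}^m(1-s\vartheta)$. Hence
$$(GQ)^Tv_t^s=(GQ)^Tv_t-s\tau x_{t,i}^mQ^Te_i,\qquad(G^s_\perp)^Tv_t^s=G_\perp^Tv_t-s\tau x_{t,i}^mQ_\perp^Te_i .$$
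Thus $\Theta_s$ exactly cancels the spike $s\tau e_i^{\otimes N}$ in every answer.

**Step 4: the cost of the change.** Either map alone could change $\varphi$ greatly, but their first-order effects cancel. Indeed,
$$\|\zeta-\dot\zeta\|^2+\|\zeta+\dot\zeta\|^2-2\|\zeta\|^2=2\|\dot\zeta\|^2,$$
$$\|G_\perp^+\|_F^2+\|G_\perp^-\|_F^2-2\|G_\perp\|_F^2=\frac{4\vartheta}{1-\vartheta^2}\langle G_\perp,\Delta\rangle+O(\|\Delta\|_F^2).$$
Since $\Delta$ has rank at most one, $|\vartheta\langle G_\perp,\Delta\rangle|\le\|\mu\|\|\omega\|\|G\|\|\Delta\|_F$. By (13), both displayed expressions are $O(1/\log^2d)$. On the good set, therefore,
$$\big((\varphi\circ\Theta_+)\,\mathsf J_+\,(\varphi\circ\Theta_-)\,\mathsf J_-\big)^{1/2}\ge0.999\,\varphi .$$
Changing variables in $p_\pm$ and applying Cauchy–Schwarz gives
$$\sqrt{p_+p_-}\ \ge\ \bar p:=0.999\int_{\text{good}}\mathsf L(o,\mathcal A_0)\,\varphi .$$

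Here $\bar p\le p_0$, and by Step 1 the total mass of $\bar p$ over $(i,o)$ is at least $0.99$. The Hellinger bound gives $\operatorname{TV}(p_+,p_-)\le\sqrt{0.02}$. Since $(p_++p_-)/2\ge\bar p$, we also have $\operatorname{TV}(p_0,(p_++p_-)/2)\le0.01$. Therefore
$$\operatorname{TV}(p_0,p_+)\le0.01+\tfrac12\sqrt{0.02}<0.1 .\qquad∎$$

## 6. Conclusion & open questions

The dimension-free guarantee for PSD matrices fails at every higher even order. At order four, positivity still reduces the cost of trace estimation from $d$ queries to about $d^{1/5}$, and this is optimal up to logarithmic factors. The following questions remain open.

*a)* What is the exponent for $N\ge6$? Theorem 4 gives only a lower bound.

*b)* Theorem 2 is tight in both $d$ and $\epsilon$ in its stated range, whereas Theorem 3 is shown to be tight only in $d$. What is the optimal dependence on $\epsilon$ for the trace?

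*c)* Our filter uses about $d^{1/5}$ sequential queries. How many queries are needed with a constant number of adaptive rounds?

*d)* We assumed exact arithmetic and did not optimize logarithmic factors. Is there a practical, numerically stable estimator with the same exponent?
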